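# Data Selection as Random Coding: Matching Finite Blocklength Bounds for Fixed Learning Algorithms on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A training set can be viewed as a codeword and a learning algorithm as its decoder. This view has produced lower bounds for optimal sampling. Matching upper bounds are harder, because the decoder cannot be redesigned and the available training sets overlap. We prove such upper bounds for Gaussian data of any dimension. Suppose that $n$ i.i.d. centered Gaussian examples bring a learner to a target error with probability $e^{-nR}$, and that the learner depends on its data only through second moments. Then the smallest pool from which $n$ successful examples can be selected with probability $1/2$ has size between $c\,ne^{R}$ and $C\,n(1+R)e^{R}$. The constants are absolute, and both orders are attained. The upper bound holds for every learner if the selected examples may be recombined by an orthogonal matrix from a short universal list. The exponent $R$ also remains asymptotically correct for non-centered data and learners that use the sample mean. For linear learners, we express $R$ through separate overfitting and inductive bias terms.

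## 1 Introduction

How much can a given learning algorithm gain from a well-chosen training set? The question arises in machine teaching [3, 4], data pruning [5, 6] and data selection for empirical risk minimization [7]. Sugiyama and Uchida [1, 2] approached it through lossy compression, with the sampling strategy as the encoder and the fixed learner as the decoder. Adapting the finite blocklength converse of Kostina and Verdú [8], they obtained lower bounds for arbitrary learners, including bounds for selection from a pool.

In source coding, the converse is matched by a codebook of independent random codewords. This argument is unavailable here. A pool of $k$ examples offers $\binom kn$ training sets, but they are all built from the same $k$ random vectors, and the learner dictates what each one decodes to. Known upper bounds control this dependence by calculations tailored to a particular estimator. Ma et al. [3] did so for two one-dimensional learners and left general learners open.

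Our first contribution is a covering theorem that replaces these calculations for Gaussian data. Consider any event determined by the second moments of $n$ examples. We show that the subsets of a pool realize it as soon as about $(c\kappa/\log\kappa)^n$ independent datasets would, where $\kappa=k/n$. The number of subsets is at most $(e\kappa)^n$, so the overlap costs very little. The theorem requires no regularity of the event and does not involve the dimension.

Our second contribution is a pair of matching bounds. Suppose a deterministic second-moment learner reaches error $d$ with probability $e^{-nR}$ under i.i.d. sampling. Then the smallest pool that contains a successful $n$-subset with probability at least $1/2$ has size
$$\frac{n}{2e}\,e^{R}\;\le\;k^*\;\le\;C\,n(1+R)\,e^{R}.$$
Thus the lower tail of the ordinary generalization error determines the performance of optimal selection. This covers least squares, ridge regression, the lasso and full-batch training of deep linear networks. We also treat randomized learners, learners that use the sample mean, and, with a mixing step, arbitrary learners.

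Our third contribution is an evaluation of $R$. For linear learners it has an overfitting term and an inductive bias term. A separation of this kind was a main goal of [1], and here it appears in a two-sided bound. For least squares we obtain the optimal error in closed form and show that no other decoder does substantially better.

## 2 Preliminaries

**Pool-Based Sampling.** An example is a vector in $\mathbb R^q$ with law $P$, such as an input together with its label. A training set is an $n\times q$ matrix $t$ whose rows are examples. A learning algorithm $\mathcal A$ is a Markov kernel from training sets to hypotheses. The pool $Z_1,\dots,Z_k$ is drawn i.i.d. from $P$. For an $n$-subset $I\subseteq[k]$, the matrix $Z_I$ lists the corresponding rows in increasing order of index. Logarithms are natural.

**Random Coding.** A codebook of $N$ independent draws from $P^n$ misses a set $G$ with probability $(1-P^n(G))^N$. The codelength needed to reach $G$ is therefore about $-\log P^n(G)$. With $G$ a distortion ball, this identity underlies the achievability bounds of [8].

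**Gaussian Brascamp–Lieb Inequality.** Let $\gamma_n$ be the law of an $n\times q$ matrix of independent standard normals. Let $B_i$ be finitely many $n_i\times n$ matrices with orthonormal rows, and let $c_i\ge0$ satisfy $\sum_i c_iB_i^\top B_i\preceq I_n$. For Borel sets $E_i$,
$$\gamma_n\{z: B_iz\in E_i\text{ for all }i\}\le\prod_i\gamma_{n_i}(E_i)^{c_i}.\tag{1}$$
This is [9, Theorem 1], applied to indicator functions with exponents $1/c_i$.

## 3 Data Selection as Fixed-Length Lossy Compression

We use the correspondence of [1] for selection from a labeled pool.

**Codeword and Encoding:** The codewords are the matrices $Z_I$. The sampling strategy knows $P$, the learner and the error criterion. It observes the pool and chooses $I$.

**Mixing:** For arbitrary learners we also consider a larger codebook. A finite set $\mathcal U$ of $n\times n$ orthogonal matrices is fixed in advance, and the strategy outputs $UZ_I$ for some $U\in\mathcal U$. If $P$ is centered Gaussian, each fixed $UZ_I$ again has law $P^n$. Pure selection is the case $\mathcal U=\{I_n\}$.

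**Rate:** The rate is $\frac1n\log\big(\binom kn|\mathcal U|\big)$. For pure selection it lies between $\log\kappa$ and $\log\kappa+1$. Unlike the rate in [1], it measures the strategy's freedom of choice and does not involve the precision with which examples are stored.

**Decoding:** We call $\mathcal A$ a *second-moment learner* if its output law depends on $t$ only through $t^\top t$. Any procedure that accesses regression data only through the function $\theta\mapsto\|y-X\theta\|^2$ qualifies, whatever its penalty, parametrization or internal randomness.

We call $\mathcal A$ a *mean–covariance learner* if its output law depends only on $(\mathbf 1^\top t,\,t^\top t)$. This class includes regression with an intercept. It also includes square-loss classification without intercept for the mixture $x\sim N(y\mu,\Sigma)$, $y=\pm1$, when $yx$ is taken as the example.

**Distortion:** The distortion $\mathsf d(h)\in[0,\infty)$ is any measurable function of the hypothesis, typically its excess population risk.

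## 4 Theoretical Analysis

### 4.1 Definition of Key Concepts

**Definition 4.1.** Following [1], a $(k,n,d,\epsilon,\mathcal A)$ *sampling* is a strategy that produces $n$ examples $T$ from a pool of size $k$ with $\mathbb P[\mathsf d(\mathcal A(T))>d]\le\epsilon$. Let $k^*(n,d,\epsilon,\mathcal A)$ be the least $k$ for which pure selection admits such a strategy.

**Definition 4.2.** Let $G(d,\epsilon)$ be the set of training sets $t$ with $\mathbb P[\mathsf d(\mathcal A(t))>d]\le\epsilon$. The *rate-distortion function* of $\mathcal A$ is
$$R(n,d,\epsilon,\mathcal A):=-\tfrac1n\log P^n(G(d,\epsilon))=\tfrac1n\inf\{D_{\rm KL}(Q\|P^n):Q(G(d,\epsilon))=1\}.$$

This quantity refers only to i.i.d. sampling, so its evaluation does not require the unknown optimal strategy. For a deterministic learner it is the same for all $\epsilon\in[0,1)$.

### 4.2 Covering Theorem

The following is our main result. The proof is in Appendix A.1.

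**Theorem 4.3.** *There is an absolute constant $C\ge1$ with the following property. For every $n\ge1$ and $R\ge0$ there is a set $\mathcal U\subset O(n)$ with $|\mathcal U|\le(C(1+R))^n$ such that, for every centered Gaussian $P$ in any dimension and every Borel set $G$ with $P^n(G)\ge e^{-nR}$,*
$$k\ge Cn(1+R)e^R\quad\Longrightarrow\quad\mathbb P\big[\,UZ_I\in G\text{ for some }I\text{ and some }U\in\mathcal U\,\big]\ge1-\frac1{n+1}.$$
*If membership in $G$ depends only on $t^\top t$, the conclusion holds without mixing.*

**Idea of the Proof:** Take $n=2$. If two lists of examples fail to produce a pair in $G$, then, outside a small set, every pair in $G$ has a rare first row or a rare second row. Now rotate the pair through a quarter turn in small steps. Whether or not the rare row changes sides along the way, we find two nearly orthogonal projections of the pair that are both rare. By (1) they behave almost independently, so $G$ must be very unlikely. The full proof applies this argument to blocks of rows. Spare batches of examples prevent a $\log n$ loss.

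A second argument, given in Appendix A.2, uses only matrices that preserve the sample mean.

**Theorem 4.4.** *For every $\tau>0$ there is $C_\tau$ such that the following holds for all $n\ge2+3/\tau$ and $R\ge0$. Let $P$ be any Gaussian, and let $G$ be a Borel set that depends only on $(\mathbf 1^\top t,t^\top t)$, with $P^n(G)\ge e^{-nR}$. If $k\ge C_\tau ne^{(1+\tau)R}$, then some $Z_I$ lies in $G$ with probability at least $1-1/(n+1)$.*

### 4.3 Matching Bounds on Sample Complexity

The remaining results are proved in Appendix B. Fix $0<\delta<\min(\epsilon,1-\epsilon)$ and write
$$R_-=R(n,d,\epsilon+\delta,\mathcal A),\qquad R_+=R(n,d,\epsilon-\delta,\mathcal A),\qquad N_\delta=\Big\lceil\frac{\log(1/\delta)}{\log(n+1)}\Big\rceil.$$

**Theorem 4.5.** *Assume $R_+<\infty$.*

1. *For every $P$ and $\mathcal A$, a $(k,n,d,\epsilon,\mathcal A)$ sampling whose mixing matrices preserve $P^n$ satisfies $k\ge\frac ne(\delta/|\mathcal U|)^{1/n}e^{R_-}$.*
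2. *For centered Gaussian $P$ and every second-moment learner, $k^*\le N_\delta\lceil Cn(1+R_+)e^{R_+}\rceil$.*
3. *For centered Gaussian $P$ and every learner, the same pool size suffices with a mixing set of size at most $(C(1+R_+))^n$.*
4. *For Gaussian $P$, every mean–covariance learner and $n\ge2+3/\tau$, we have $k^*\le N_\delta\lceil C_\tau ne^{(1+\tau)R_+}\rceil$.*

For a deterministic learner, $R_-=R_+=R$. At fixed $\epsilon$, the minimum rate in cases 2 and 3 is then $R+O(\log(2+R))$, uniformly in $n$, the dimension, the learner and the distortion. The logarithmic term cannot be removed from case 2.

**Proposition 4.6.** *Let $\epsilon=1/2$. In each of the following cases the data are centered Gaussian, the learner is deterministic, and $R$ can be arbitrarily large.*

1. *One-dimensional ridge regression has $k^*\ge\frac12nRe^R$ for all sufficiently large $n$.*
2. *Some second-moment learner has $k^*=O(ne^R)$ for all sufficiently large $n$.*
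3. *Some permutation-invariant learner has $k^*\ge\frac12e^{nR}$. Hence mixing cannot be omitted for arbitrary learners.*

**Overfitting and Inductive Bias:** Let $x\sim N(0,\Sigma)$ on $\mathbb R^p$ and $y=\theta^\top x+\xi$, with independent noise $\xi\sim N(0,\sigma^2)$. Let $\mathsf d(\hat\theta)=\|\Sigma^{1/2}(\hat\theta-\theta)\|^2$. A *linear learner* returns $\hat\theta=MX^\top y$, where $M$ is a function of $X^\top X$. Examples include ridge regression, minimum-norm interpolation and a fixed number of gradient steps from zero.

Given $X$, the vector $\Sigma^{1/2}(\hat\theta-\theta)$ is Gaussian with mean and covariance
$$b=\Sigma^{1/2}(MX^\top X-I)\theta,\qquad V=\sigma^2\Sigma^{1/2}MX^\top XM^\top\Sigma^{1/2}.$$
Define the tilted information
$$\jmath_X(d):=\sup_{\lambda\ge0}\Big\{\underbrace{\tfrac12\log\det(I+2\lambda V)}_{\text{overfitting}}+\underbrace{\lambda\,b^\top(I+2\lambda V)^{-1}b}_{\text{inductive bias mismatch}}-\lambda d\Big\}.$$

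**Theorem 4.7.** *For every linear learner with $R=R(n,d,\epsilon,\mathcal A)<\infty$,*
$$0\le nR+\log\mathbb E\,e^{-\jmath_X(d)}\le1+\log(1+nR).$$

**Interpretation of $\jmath_X$:** For fixed $X$, the first term is the mutual information between the label noise and $\Sigma^{1/2}\hat\theta$ observed through Gaussian noise of variance $1/(2\lambda)$. It is thus an overfitting measure of the type used in [10]. The second term is the cost of correcting the learner's systematic error. It decreases as $V$ grows, because selection can exploit a learner's sensitivity to noise in order to cancel its bias.

### 4.4 Matching Bounds on Generalization Error

For a deterministic learner, let $F$ be the distribution function of $\mathsf d(\mathcal A(T))$ under $T\sim P^n$. Its *distortion-rate function* is the lower quantile $D(R):=\inf\{d:F(d)\ge e^{-nR}\}$. Put
$$\rho_+=\log\kappa+2,\qquad\rho_-=\log\kappa-\log\log\kappa-\log(2C).$$

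**Theorem 4.8.** *Let $P$ be centered Gaussian and $\mathcal A$ a deterministic second-moment learner. Suppose $\kappa\ge e$ and $\rho_->0$. With probability at least $1-2/(n+1)$,*
$$D(\rho_+)\le\min_{|I|=n}\mathsf d(\mathcal A(Z_I))\le D(\rho_-).$$
*More generally, let $P$ and $\mathsf d$ depend on a random task $W$ known to the strategy, and put $\jmath(W)=-\log F_W(d)$. The least achievable excess distortion probability $\epsilon^*$ satisfies*
$$\mathbb P[\jmath(W)>n\rho_+]-e^{-n}\le\epsilon^*\le\mathbb P[\jmath(W)>n\rho_-]+\tfrac1{n+1}.$$

The last display is a two-sided counterpart, for pool-based sampling, of the tilted-information converse in [1].

**Corollary 4.9.** *There is an absolute constant $C'$ with the following property. In the regression model above, let $\Sigma\succ0$, $\sigma>0$, $1\le p\le n$ and $\kappa\ge C'$. With probability at least $1-2/(n+1)$, least squares satisfies*
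$$\sigma^2\Big(\frac1{C'\kappa}\Big)^{2n/p}\le\min_{|I|=n}\mathsf d(\mathcal A(Z_I))\le\sigma^2\Big(\frac{C'\log\kappa}{\kappa}\Big)^{2n/p}.$$
*For any other learner and any pure selection strategy, the infimum over $\theta$ of the probability that the error is at most the left-hand side is at most $e^{-n}$.*

To first order in the exponent, this is Shannon's Gaussian distortion-rate law with $\frac1p\log\binom kn$ nats per parameter. Least squares attains it, and a learner designed jointly with the strategy cannot improve on it in the minimax sense.

## 5 Related Work

Rate-distortion theory was applied to Bayesian learning in [11, 12]. The fixed-decoder formulation is due to Sugiyama and Uchida [1, 2]. Their finite blocklength bounds are converses, stated in terms of an optimal strategy. Our bounds are two-sided and use a different rate function.

The closest achievability results concern super-teaching. Ma et al. [3] described subset selection as a coding problem with a known decoder. They analyzed the scalar Gaussian mean for fixed $n$ and the one-dimensional large-margin classifier, and studied ridge regression by simulation. Barak-Pelleg and Berend [4] extended the estimation results to more general distributions and to $n=o(k^{1/3})$. Related second-moment arguments show that sparse regression codes attain the Gaussian rate-distortion function [13]. Our proof needs no formula for the joint law of two overlapping outputs.

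Score-based selection is analyzed in [5, 6], and worst-case populations in [7]. Inane et al. [14] study how much validation data is needed to identify a good subset when $P$ is unknown.

For general events, the Kahn–Kalai theorem and its fractional version [15, 16] determine containment thresholds up to a factor $O(\log n)$, through an optimization over all partial configurations. Theorem 4.3 shows that, for orthogonally invariant events, the single number $P^n(G)$ suffices, with a loss independent of $n$.

Several ingredients are familiar. Lemma A.1 is a variant of the mutual covering lemma; see [17]. Lemma A.5 uses the standard second-moment bound for spread measures, and Lemma A.6 adapts the classical equalization of a diagonal by rotations. The two-set case of (1) is Gaussian hypercontractivity, whose spherical analogue was applied to orthogonality problems in [18]. To our knowledge, the rotation argument of Lemma A.2 and the resulting covering theorems are new.

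## 6 Conclusion

For Gaussian data and second-moment learners, the overlapping subsets of a pool form a nearly ideal random code. This supplies an achievability theorem for a decoder that was not designed for coding, and reduces optimal data selection to a lower-tail estimate under i.i.d. sampling. The reduction extends to mean–covariance learners and, with mixing, to all learners.

## A Proof of the Covering Theorems

A Gaussian training set can be written as $\mathbf 1\mu^\top+\Xi\Gamma$, with $\Xi\sim\gamma_n$ and a fixed matrix $\Gamma$. Multiplication by $U$ acts only on $\Xi$ if $\mu=0$ or $U\mathbf 1=\mathbf 1$. Pulling $G$ back, we may therefore assume $P^n=\gamma_n$. None of the constructions below depends on $q$.

Fix an integer $\Lambda\ge1$, to be chosen later. A *codebook with $n$ rows* is a finite, possibly empty, family of random $n\times q$ matrices. It is *$(r,\eta)$-covering* if it meets each Borel set of measure at least $e^{-nr}/\Lambda$ with probability at least $1-\eta$. This property persists when $r$ decreases or the codebook grows. We write
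$$\mathcal C(k,\mathcal U)=\{UZ_I:\ I\subseteq[k],\ |I|=n,\ U\in\mathcal U\}.$$

### A.1 Proof of Theorem 4.3

For a subset $H$ of a product space, write $H_x=\{y:(x,y)\in H\}$ and $H^y=\{x:(x,y)\in H\}$.

**Lemma A.1.** *Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be Euclidean spaces with probability measures, and let $\alpha,\beta,\delta\in(0,1]$. Suppose a finite random family $\mathcal D\subseteq\mathcal X$ meets each Borel set of measure at least $\alpha$ with probability at least $1-\eta$. For a Borel set $H\subseteq\mathcal X\times\mathcal Y$, put $B=\bigcup_{x\in\mathcal D}H_x$. At least one of the following holds.*

*(a) $\mathbb P[\nu(B)\ge\delta^2\beta]\ge1-\eta-2\delta$.*

*(b) $H\subseteq(E\times\mathcal Y)\cup(\mathcal X\times F)\cup H'$, where $\mu(E)<\alpha$, $\nu(F)<\beta$ and $(\mu\times\nu)(H')<16\alpha\beta$.*

*Proof.* Define
$$E=\{x:\nu(H_x)\ge\delta^2\beta\},\qquad F=\{y:\mu(H^y)\ge\alpha\},\qquad H'=H\cap(E^c\times F^c),$$
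and let $h=(\mu\times\nu)(H')$. Suppose these sets do not satisfy (b). If $\mu(E)\ge\alpha$, then $\mathcal D$ meets $E$ with probability at least $1-\eta$, which gives (a). We may thus assume that $\nu(F)\ge\beta$ or $h\ge16\alpha\beta$.

Let $\Pi$ be an independent Poisson process of intensity $N\nu$, where $N=1/(\delta\beta)$, and put $A=\bigcup_{y\in\Pi}H^y$. We claim that $\mu(A)\ge\alpha$ with probability at least $1-\delta$. If $\nu(F)\ge\beta$, this holds because $\Pi$ misses $F$ with probability at most $e^{-1/\delta}\le\delta$.

If $h\ge16\alpha\beta$, consider $A'=\bigcup_{y\in\Pi}(H')^y\subseteq A$. Since $N\nu(H'_x)\le1$ for every $x$,
$$\mathbb E\,\mu(A')=\int\big(1-e^{-N\nu(H'_x)}\big)\,d\mu(x)\ge Nh/2.$$
The indicators of $x\in A'$ and $x'\in A'$ have covariance
$$e^{-N\nu(H'_x\cup H'_{x'})}\big(1-e^{-N\nu(H'_x\cap H'_{x'})}\big)\le N\nu(H'_x\cap H'_{x'}).$$
Integrating gives $\operatorname{Var}\mu(A')\le N\int\mu((H')^y)^2d\nu(y)\le N\alpha h$. By Chebyshev's inequality, $\mu(A')\ge Nh/4\ge\alpha$ except with probability at most $16\alpha/(Nh)\le\delta$. This proves the claim.

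It follows that $\mathcal D$ meets $A$ with probability at least $1-\eta-\delta$. This is the same event as $\Pi$ meeting $B$, whose probability is at most $\mathbb P[\nu(B)\ge\delta^2\beta]+N\delta^2\beta$. Since $N\delta^2\beta=\delta$, we obtain (a). ∎

The next lemma shows that alternative (b) cannot hold all along a suitable path of rotations.

**Lemma A.2.** *Let $n=a+b$ with $a,b\ge1$. There is a set $\mathcal V\subset O(n)$ with $|\mathcal V|\le n^9\Lambda$, whose elements fix $\mathbf 1$ if $n\ge3$, with the following property. Let $0\le r\le\Lambda$ and $\delta\in(0,1]$. Let $\mathcal D$ be an $(r,\eta)$-covering codebook with $a$ rows, and suppose $\gamma_n(G)\ge n^9e^{-nr}/\Lambda$. Then the set of completions*
$$B=\Big\{y:\ V\tbinom xy\in G\text{ for some }x\in\mathcal D,\ V\in\mathcal V\Big\}$$
*satisfies $\gamma_b(B)\ge\delta^2e^{-br}/\Lambda$ with probability at least $1-\eta-2\delta$.*

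*Proof.* For $0\le i<n$, let $A_i=\{i+1,\dots,i+a\}$, with indices modulo $n$. The window $A_{i+1}$ arises from $A_i$ by exchanging an index $u$ for an index $v$. If $n=2$, a quarter turn carries one coordinate subspace to the other. If $n\ge3$, choose a third index $w$. One of the two 3-cycles on $\{u,v,w\}$ carries $A_i$ to $A_{i+1}$, and a 3-cycle is a rotation through $2\pi/3$ in a plane orthogonal to $\mathbf 1$.

Perform these $n-1$ rotations in succession, each in $m=5n\Lambda$ equal steps. Let $\mathcal V=\{V_0,\dots,V_{(n-1)m}\}$ consist of the accumulated products, starting from $V_0=I_n$. Then $|\mathcal V|\le nm\le n^9\Lambda$.

Let $L_j$ and $L_j'$ be the first $a$ and last $b$ rows of $V_j^\top$. The rows of $L_{im}$ span the coordinate subspace of $A_i$, and those of $L'_{im}$ span its complement. Each index lies in exactly $a$ windows, so
$$\sum_{i=0}^{n-1}\tfrac1aL_{im}^\top L_{im}=\sum_{i=0}^{n-1}\tfrac1bL_{im}'^\top L'_{im}=I_n.\tag{2}$$
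If $|j-j'|=1$, then $\|L_jL_{j'}'^\top\|\le\|V_j-V_{j'}\|\le\rho:=2\pi/(3m)$. The Gram matrix of the rows of $L_j$ and $L'_{j'}$ thus has norm at most $1+\rho$, and
$$L_j^\top L_j+L_{j'}'^\top L'_{j'}\preceq(1+\rho)I_n.\tag{3}$$

Suppose the conclusion fails. Put $\alpha=e^{-ar}/\Lambda$ and $\beta=e^{-br}/\Lambda$. For each $j$, Lemma A.1 applied to $H=V_j^\top G$ must give alternative (b), with sets $E_j,F_j,H'_j$. Every $z\in G$ therefore satisfies one of the following:

- $V_j^\top z\in H_j'$ for some $j$;
- $L_jz\in E_j$ for all $j$;
- $L'_jz\in F_j$ for all $j$;
- $L_jz\in E_j$ and $L'_{j'}z\in F_{j'}$ for some adjacent $j,j'$.

Apply (1) with (2) to the second and third cases, and with (3) to the fourth. This gives
$$\gamma_n(G)\le16nm\,\alpha\beta+\alpha^{n/a}+\beta^{n/b}+2nm\,(\alpha\beta)^{1/(1+\rho)}.$$
Each middle term is at most $e^{-nr}/\Lambda$. Also $\alpha\beta=e^{-nr}/\Lambda^2$ and $\rho\log\frac1{\alpha\beta}\le2n\Lambda\rho<1$, so $(\alpha\beta)^{1/(1+\rho)}\le e\alpha\beta$. Since $n\ge2$,
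$$\gamma_n(G)\le\big(2+5(16+2e)n^2\big)e^{-nr}/\Lambda<n^9e^{-nr}/\Lambda,$$
a contradiction. ∎

We now join many blocks, allowing some batches of the pool to be skipped.

**Lemma A.3.** *Let $n=b_1+\dots+b_J$ with all $b_j\ge s\ge1$, and let $r\le\Lambda$. Suppose that, for each $j$, the codebook $\mathcal C(k',\mathcal U_j)$ with $b_j$ rows is $(r,\eta)$-covering. Let $\ell\ge J$ and $\delta\in(0,1]$, and assume*
$$r':=r-\big(2\log(1/\delta)+9\log^2n\big)/s\ge0.$$
*Then there is $\mathcal U\subset O(n)$ with $|\mathcal U|\le(n^9\Lambda)^{J-1}\prod_j|\mathcal U_j|$ such that $\mathcal C(\ell k',\mathcal U)$ is $(r',\eta')$-covering, where*
$$\eta'=\mathbb P[\operatorname{Bin}(\ell,1-\eta)<J]+2\ell\delta.$$
*If $s\ge2$ and the elements of all $\mathcal U_j$ fix $\mathbf 1$, so do those of $\mathcal U$.*

*Proof.* Put $n_j=b_1+\dots+b_j$, and define
$$r_1=r-\frac{2\log(1/\delta)}s,\qquad r_j=r_{j-1}-\frac{9\log n_j}{n_j}\quad(j\ge2).$$
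Since $n_j\ge js$ and $\sum_{j=2}^J1/j\le\log n$, all $r_j$ lie in $[r',r]$.

Let $\mathcal W_1=\mathcal U_1$. For $j\ge2$, let $\mathcal W_j$ consist of the products $V(W\oplus U)$ with $W\in\mathcal W_{j-1}$, $U\in\mathcal U_j$, and $V$ in the set given by Lemma A.2 for $(a,b)=(n_{j-1},b_j)$. Take $\mathcal U=\mathcal W_J$. Its size bound and the assertion about $\mathbf 1$ follow from that lemma.

Divide the pool into consecutive batches of size $k'$. Let $\mathcal D_{j,i}=\mathcal C(ik',\mathcal W_j)$, and let $\eta_{j,i}$ be the least number in $[0,1]$ for which this codebook is $(r_j,\eta_{j,i})$-covering. Put $\eta_{0,i}=0$. We claim that
$$\eta_{j,i}\le\eta\,\eta_{j,i-1}+(1-\eta)\,\eta_{j-1,i-1}+2\delta.\tag{4}$$

For $j=1$, independence of the batches gives $\eta_{1,i}\le\eta\,\eta_{1,i-1}$. For $j\ge2$, fix $G$ with
$$\gamma_{n_j}(G)\ge e^{-n_jr_j}/\Lambda=n_j^9e^{-n_jr_{j-1}}/\Lambda.$$
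Let $B$ be the set of completions of $\mathcal D_{j-1,i-1}$, and call it small if $\gamma_{b_j}(B)<e^{-b_jr}/\Lambda$. Since $\delta^2e^{-b_jr_{j-1}}\ge e^{-b_jr}$, Lemma A.2 shows that $B$ is small with probability at most $\eta_{j-1,i-1}+2\delta$.

If $\mathcal D_{j,i}$ misses $G$, then $\mathcal D_{j,i-1}$ misses $G$ and the $b_j$-row codebook of batch $i$ misses $B$. Given the first $i-1$ batches, the probability of this is at most
$$\eta\,1\{\mathcal D_{j,i-1}\text{ misses }G\}+(1-\eta)\,1\{B\text{ is small}\}.$$
Taking expectations proves (4).

The numbers $\mathbb P[\operatorname{Bin}(i,1-\eta)<j]$ satisfy the same recursion with equality and without the term $2\delta$. They equal $1$ when $i=0<j$. Induction on $i$ gives $\eta_{J,\ell}\le\eta'$. ∎

Fix $R\ge0$ and $\kappa_0,A\ge1$, and assume $\Lambda\ge R+1$. Put $\psi(n)=1-n^{-1/5}$. Let $\mathsf S(n)$ be the statement that there are $k_n$ and $\mathcal U_n\subset O(n)$ with
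$$k_n\le\kappa_0e^{\psi(n)}n,\qquad|\mathcal U_n|\le\Lambda^{n-1}\big(Ae^{\psi(n)}\big)^n,$$
such that $\mathcal C(k_n,\mathcal U_n)$ is $\big(R+1-\psi(n),\frac1{n+1}\big)$-covering.

**Lemma A.4.** *There is an absolute integer $n_0\ge4$ such that, for $n\ge n_0$ and $s=\lfloor\sqrt n\rfloor$, the statements $\mathsf S(s)$ and $\mathsf S(s+1)$ imply $\mathsf S(n)$. The implication preserves the property that all mixing matrices fix $\mathbf 1$.*

*Proof.* Let $J=\lfloor n/s\rfloor\in[s,s+2]$. Then $n$ is a sum of $J$ terms from $\{s,s+1\}$. Put $u=\lceil\sqrt s\rceil$, and apply Lemma A.3 with
$$k'=\max(k_s,k_{s+1}),\quad r=R+1-\psi(s+1),\quad\eta=\tfrac1{s+1},\quad\ell=J+u,\quad\delta=\tfrac1{4\ell(n+1)}.$$
For large $n$ we have $\ell\eta\le2$, so
$$\eta'\le\frac{2^{u+1}}{(u+1)!}+\frac1{2(n+1)}\le\frac1{n+1}.$$
The losses in rate, in the logarithm of the pool ratio, and in the logarithm of the list size per row are at most, respectively,
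$$\frac{2\log(1/\delta)+9\log^2n}s,\qquad\log\frac{\ell(s+1)}n,\qquad\frac{9J\log n}n.$$
In the last of these, the powers of $\Lambda$ have been collected as $\Lambda^{J-1}\prod_j\Lambda^{b_j-1}=\Lambda^{n-1}$. All three losses are $O(n^{-1/4})$ with absolute constants, hence at most $n^{-1/5}$ for large $n$. Finally, $\psi(s+1)+n^{-1/5}\le\psi(n)$ for large $n$. This gives $r'\ge0$ and $\mathsf S(n)$. ∎

*Proof of Theorem 4.3.* Put $\eta=\delta=1/(3n_0^2)$, and set
$$r=R+1+2\log(1/\delta)+9\log^2n_0,\quad\Lambda=\lceil r\rceil,\quad\kappa_0=\lceil\Lambda e^r\log(1/\eta)\rceil,\quad A=n_0^9.$$
A list of $\kappa_0$ independent rows is an $(r,\eta)$-covering codebook with one row. For $n<n_0$, apply Lemma A.3 with $s=1$ and $J=\ell=n$. The resulting rate is at least $R+1$, and the failure probability is at most $n\eta+2n\delta\le1/(n+1)$. Thus $\mathsf S(n)$ holds for $n<n_0$, and by Lemma A.4 it holds for all $n$.

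Since $\psi<1$, $\Lambda=O(1+R)$ and $\kappa_0=O((1+R)e^R)$, the main assertion follows. The last assertion follows from $(Ut)^\top(Ut)=t^\top t$. ∎

### A.2 Proof of Theorem 4.4

Only the joining of two single rows used a matrix that moves $\mathbf 1$. It therefore suffices to give the induction a different base.

**Lemma A.5.** *Let $\beta\in(0,1]$ and $K\ge4n(n+1)/\beta$, and draw $n$ independent lists of $K$ Gaussian rows. For every Borel set $H$, at least one of the following holds.*

*(a) With probability at least $1-1/(n+1)$, some choice of one row from each list lies in $H$.*

*(b) Up to a null set, $H\subseteq\bigcup_{\emptyset\ne S\subseteq[n]}\{z:z_S\in E_S\}$, where $\gamma_{|S|}(E_S)\le\beta^{|S|}$.*

*Proof.* For a function $f$, let $f_S$ be its integral over the rows outside $S$. Maximize $f_\emptyset$ subject to $0\le f\le1_H$ and $f_S\le\beta^{n-|S|}$ for all $S\subseteq[n]$. A maximizer exists by weak compactness in $L^2(\gamma_n)$.

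Suppose $f_\emptyset\ge\beta^n/2$. Let $Y$ be the sum of $f$ over all $K^n$ choices. Group pairs of choices by the set $S$ on which they agree. Since $\mathbb Ef_S^2\le\beta^{n-|S|}f_\emptyset$,
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le2\sum_{S\ne\emptyset}(K\beta)^{-|S|}\le\frac{4n}{K\beta}\le\frac1{n+1}.$$
Chebyshev's inequality gives (a).

Otherwise put $E_S=\{f_S\ge\beta^{n-|S|}/2\}$. Markov's inequality gives $\gamma_{|S|}(E_S)\le\beta^{|S|}$. Let $H_0$ be the part of $H$ that these sets do not cover. Adding $\frac12\beta^n1_{H_0}$ to $f$ leaves $f_S$ unchanged on $E_S$ and increases it by at most $\beta^n/2$ elsewhere, so all constraints still hold. By maximality, $H_0$ is null. ∎

**Lemma A.6.** *Let $n\ge2$, and let $M\succeq0$ be an $n\times n$ matrix of trace $1$. There is $U\in O(n)$ with $U\mathbf 1=\mathbf 1$ such that every diagonal entry of $UMU^\top$ is at most $c:=1/(n-1)$.*

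*Proof.* Call a unit vector $u$ admissible if $\langle u,\mathbf 1\rangle=1$, and call $u^\top Mu$ its value. Suppose we have chosen $n-j$ orthonormal admissible rows, each of value $c$; initially $j=n$. On their orthogonal complement, $M$ has trace $(j-1)c$, and the projection of $\mathbf 1$ has squared norm $j$. The complement therefore has an admissible orthonormal basis.

If $j=2$, or if all admissible vectors in the complement have value at most $c$, any such basis completes $U$. Otherwise some admissible vector there has value above $c$, while some basis vector has value at most $(j-1)c/j<c$. The admissible vectors form a connected sphere of dimension $j-2\ge1$, so one has value exactly $c$. Choose it and continue. ∎

*Proof of Theorem 4.4.* Fix $n\ge3$. By Lemma A.6 and compactness, there is a finite set $\mathcal N_n$ of orthogonal matrices fixing $\mathbf 1$ with the following property: for every $M\succeq0$ of trace $1$, some $U\in\mathcal N_n$ makes all diagonal entries of $UMU^\top$ less than $1/(n-2)$. Put $C_n=2^{n|\mathcal N_n|}$, and let $\mathcal U_n$ be the set of transposes.

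With $\beta$ and $K$ as in Lemma A.5, we claim that $\mathcal C(nK,\mathcal U_n)$ meets every $G$ with $\gamma_n(G)>C_n\beta^{n-2}$ with probability at least $1-1/(n+1)$.

Suppose it fails for some $G$. Then alternative (b) holds for each $H=UG$ with $U\in\mathcal N_n$, giving sets $E_{U,S}$. For almost every $z\in G$ there is thus a map $U\mapsto S(U)\ne\emptyset$ such that
$$(Uz)_{S(U)}\in E_{U,S(U)}\qquad\text{for all }U\in\mathcal N_n.\tag{5}$$
There are at most $C_n$ such maps. Fix one, and let $Q_U$ be the orthogonal projection onto the span of the rows of $U$ indexed by $S(U)$. For every $M\succeq0$ of trace $1$, some $U$ has $\operatorname{tr}(MQ_U)/|S(U)|\le1/(n-2)$. The minimax theorem gives a probability vector $(w_U)$ with
$$\sum_U\frac{(n-2)w_U}{|S(U)|}\,Q_U\preceq I_n.$$
By (1), the event (5) has measure at most $\prod_U\beta^{(n-2)w_U}=\beta^{n-2}$. Hence $\gamma_n(G)\le C_n\beta^{n-2}$, which proves the claim.

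Now let $s_0=\lceil2+3/\tau\rceil$, $n_1=\max(n_0,s_0^2)$ and $\Lambda=\lceil R+1\rceil\le e^{R+1}$. For $s_0\le n<n_1$, choose $\beta$ so that
$$2C_n\beta^{n-2}=e^{-(n+1)(R+1)}\le e^{-n(R+1)}/\Lambda.$$
The claim gives an $(R+1,\frac1{n+1})$-covering codebook. Since $(n+1)/(n-2)\le1+\tau$, its pool ratio $K=\lceil4n(n+1)/\beta\rceil$ is $O_\tau(e^{(1+\tau)R})$. Thus $\mathsf S(n)$ holds throughout this finite range, with $\kappa_0=O_\tau(e^{(1+\tau)R})$ and $A$ the largest of the sizes $|\mathcal N_n|$.

Lemma A.4 extends $\mathsf S(n)$ to all $n\ge s_0$, using only matrices that fix $\mathbf 1$. Such matrices preserve $(\mathbf 1^\top t,t^\top t)$, so the mixing can be dropped. ∎

## B Proof of the Remaining Results

### B.1 Proof of Theorem 4.5

Let $\pi$ be the probability that the codebook meets $G(d,\epsilon+\delta)$. Every strategy fails with probability at least $(1-\pi)(\epsilon+\delta)$, so a valid strategy requires $\pi\ge\delta$. The union bound gives $\pi\le(ek/n)^n|\mathcal U|e^{-nR_-}$. This proves part 1.

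For the other parts, apply Theorem 4.3 or 4.4 to $G(d,\epsilon-\delta)$ on $N_\delta$ disjoint pools. With probability at least $1-\delta$, one of them yields a codeword in this set. Choosing it gives total failure probability at most $\epsilon$. ∎

### B.2 Proof of Proposition 4.6

Let $x\sim N(0,1)$ and $y=x$.

*Part 1.* The ridge estimate $\sum x_iy_i/(n+\sum x_i^2)$ has error at most $(u+2)^{-2}$ exactly when $\sum x_i^2\ge n(u+1)$. For fixed $u>0$, Cramér's theorem gives
$$R\to R_\infty=\tfrac12\big(u-\log(1+u)\big)\qquad\text{as }n\to\infty.$$
A successful subset forces $\sum_{i\le k}(x_i^2-u)_+\ge n$. The Gaussian tail bound gives $\mathbb E(x^2-u)_+\le2u^{-1/2}e^{-u/2}$. By Markov's inequality,
$$k^*/n\ge\tfrac14\sqrt u\,e^{u/2}=\tfrac14\sqrt{u(1+u)}\,e^{R_\infty}>\tfrac12R_\infty e^{R_\infty}.$$

*Part 2.* Let the learner succeed exactly when $\sum x_i^2\le nu^2$, where $0<u\le1/2$. Cramér's theorem gives $e^R\to e^{(u^2-1)/2}/u$. A pool of size $O(n/u)$ contains $n$ points with $|x|\le u$ with probability at least $1/2$.

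*Part 3.* Let the learner succeed exactly when some $x_i>u$, and put $\pi=\mathbb P[x>u]$. Then $e^{-nR}\ge\pi$, while success with probability $1/2$ requires $k\pi\ge1/2$. ∎

### B.3 Proof of Theorem 4.7

Condition on $X$. Let $Y=\mathsf d(\hat\theta)$, with distribution function $F_X$, and put $f=F_X(d)$. A Gaussian integral gives $e^{-\jmath_X(d)}=\inf_{\lambda\ge0}\mathbb E[e^{-\lambda(Y-d)}\mid X]$. We claim that
$$f\le e^{-\jmath_X(d)}\le ef\big(1+\log(1/f)\big),\tag{6}$$
where the right side is $0$ at $f=0$.

The first inequality is Markov's. The second is trivial if $f=1$. If $d$ is at most the essential infimum of $Y$, it follows by letting $\lambda\to\infty$.

In the remaining case, put $\phi=\log(1/f)\in(0,\infty)$. The set $\{(z,u):\|z\|^2\le u\}$ is convex, and marginals of log-concave functions are log-concave by Prékopa's theorem. Hence $F_X$ is log-concave. A tangent line at $d$ gives $s>0$ such that $F_X(d+v)\le\min(1,e^{-\phi+sv})$ for all $v$. For $0<\lambda<s$,
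$$\mathbb E[e^{-\lambda(Y-d)}\mid X]=\int_{-\infty}^\infty\lambda e^{-\lambda v}F_X(d+v)\,dv\le\frac s{s-\lambda}\,e^{-\lambda\phi/s}.$$
At $\lambda=s\phi/(1+\phi)$, the right side is at most $(1+\phi)e^{1-\phi}$. This proves (6).

Finally, average (6) over $X$. We have $\mathbb Ef=e^{-nR}$, and $f(1+\log(1/f))$ is concave, so Jensen's inequality completes the proof. ∎

### B.4 Proof of Theorem 4.8

Since $1+\rho_-\le2\log\kappa$, we have $Cn(1+\rho_-)e^{\rho_-}\le k$. By Theorem 4.3, each second-moment event of probability at least $e^{-n\rho_-}$ is realized by some subset, except with probability at most $1/(n+1)$. By the union bound, an event of probability at most $e^{-n\rho_+}$ is realized with probability at most $e^{-n}\le1/(n+1)$.

For the first assertion, apply these facts to $\{\mathsf d\le D(\rho_-)\}$ and $\{\mathsf d<D(\rho_+)\}$, respectively. For the second, apply them to $\{\mathsf d\le d\}$ conditionally on $W$. ∎

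### B.5 Proof of Corollary 4.9

After whitening, assume $\Sigma=I$. The least squares error has the law of $\sigma^2g^\top(X^\top X)^{-1}g$, where $g$ is an independent standard normal vector. By Hotelling's identity, this is the law of $\sigma^2\chi^2_p/\chi^2_{n-p+1}$, with independent numerator and denominator. With $a=p/2$ and $b=(n-p+1)/2$,
$$F(d)=\frac1{\mathrm B(a,b)}\int_0^{d/(d+\sigma^2)}u^{a-1}(1-u)^{b-1}\,du.$$
For $d\le\sigma^2$, the quantities $a\,\mathrm B(a,b)$, $(1-u)^{b-1}$ and $(1+d/\sigma^2)^a$ are all $e^{O(n)}$. Thus $F(d)=(d/\sigma^2)^{p/2}e^{O(n)}$, with absolute constants. Theorem 4.8 now gives the two-sided bound. For $C'$ large enough, its left-hand side $d_0$ also satisfies $\binom knF(d_0)\le e^{-n}$.

For an arbitrary learner, the success probability under selection is at most $\binom kn$ times its success probability under i.i.d. sampling. Give $\theta$ the prior $N(0,vI)$. Under i.i.d. sampling, the posterior is Gaussian with covariance $(X^\top X/\sigma^2+I/v)^{-1}$. By Anderson's inequality, a ball of given radius has the greatest posterior mass when centered at the posterior mean. The average success probability at level $d_0$ is therefore at most the expected mass of this centered ball, which tends to $F(d_0)$ as $v\to\infty$. Hence the infimum over $\theta$ of the success probability under selection is at most $\binom knF(d_0)\le e^{-n}$. ∎

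## C Limitation

The upper bounds require Gaussian data. They concern a strategy that knows the task and may search exhaustively, so they give no efficient selection algorithm. The constant $C$ is large, and the results are informative only when the pool is a large multiple of the training set. The factor $1+R$ is necessary in the worst case, but we do not determine it for each learner, so we obtain no general dispersion expansion. Finally, our matching bounds are for selection from a pool. We do not claim that the region-based bounds of [1] are tight.
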